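\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bsxi}{{\boldsymbol{\xi}}}
\newcommand{\bsnu}{{\boldsymbol{\nu}}}
\newcommand{\bsmu}{{\boldsymbol{\mu}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
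\newcommand{\im}{\operatorname{Im}}

\title{Optimal sparse quadrature for infinite-dimensional nonlinear
Bayesian inverse problems, uniformly in the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct and analyze a sparse quadrature for posterior expectations in
nonlinear Bayesian inverse problems with a Gaussian prior and finitely many
observations. As the noise vanishes, the posterior concentrates on a curved
manifold of finite codimension, which a Gaussian approximation cannot follow.
Our method keeps the prior-based quadrature points and replaces the likelihood
by a Taylor extrapolation from a larger noise variance. Consider lognormal Darcy
flow through the unit cube in dimension $d\le3$, with point observations and a
sufficiently smooth prior with covariance $(I-\Delta)^{-\alpha}$. We prove that
$N_p$ forward solves give an error of at most $CN_p^{-s}$ for every
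$s<2\alpha/d-1$. The constant is independent of the noise level, down to and
including exact conditioning, and is locally uniform on an open set of data of
full probability. The exponent is optimal for the class of quantities of interest
considered. We also show that, for the same problem, quadrature based on the
Gauss--Newton Hessian at the MAP point does not converge uniformly in the noise
level.
\end{abstract}

\section{Introduction}

A coefficient field in a partial differential equation (PDE) must often be
inferred from a few accurate measurements, such as pressure readings in wells.
In the Bayesian approach \cite{Stuart}, the prediction of a quantity of interest
(QoI) is then an integral with respect to the posterior measure. This integral is
hard to compute for two reasons. It has infinitely many variables, and for a
small noise level $\sigma$ its mass lies in a set of small prior probability.

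Sparse quadrature with respect to the prior overcomes the first difficulty
\cite{SS13,DNSZ}, but the constants in its error bounds grow like
$\exp(C/\sigma^2)$ \cite{SS16}. The usual response to the second difficulty is to
move the points according to the Laplace approximation at the maximum a
posteriori (MAP) point. Chen, Villa and Ghattas \cite{CVG} developed this
Hessian-based quadrature in infinite dimensions. They proved every rate below
$\alpha/d-1$ in the number of indices, and half of it in the number of points,
under a hypothesis that they verified for linear problems. They left open the
case of strongly nonlinear models with very small noise. The noise-robust
results for Laplace-based integration in \cite{SS16,SSW} require the posterior to
concentrate at a nondegenerate point; see \cite{HK,KS} for the accuracy of the
Laplace approximation itself.

With $K$ observations of an unknown function, concentration at a point does not
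occur. The posterior concentrates on a level set of the forward map, a manifold
of codimension $K$; see \cite{CHOS} for this limit. There are Monte Carlo methods
for this regime \cite{AGT,FLLL}. For the related problem of computing the density
of one scalar output, preintegration gives almost first-order convergence if the
output is monotone in one of the variables \cite{GKS}. We know of no published
quadrature for this regime with a higher-order error bound that is independent of
both the dimension and the noise.

In this work we give such a quadrature. We take one prior-based sparse
Gauss--Hermite rule with $N_p$ points, which depends on neither the data $y$ nor
$\sigma$. We apply it to an explicit modified likelihood, namely a tempered
likelihood times a polynomial in the data misfit. For Darcy flow through the unit
cube, which in one dimension is the forward model of the nonlinear experiment in
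\cite{CVG}, the resulting estimate satisfies
\[
\sup_{0\le\sigma\le1}\big|\bbE^y_\sigma[Q]-\widehat\bbE^y_{\sigma,N}[Q]\big|
\le C N_p^{-s}\qquad\text{for every } s<\frac{2\alpha}{d}-1
\]
(Theorem \ref{thm:darcy}). We need $\alpha\ge4,7,14$ for $d=1,2,3$, and pairwise
distinct readings. We do not assume that the nonlinearity or the prior variance
is small, or that the posterior is unimodal. No deterministic algorithm attains a
larger exponent over our class of QoI, even at $\sigma=1$. Thus concentration of
the posterior costs nothing in the convergence rate. The result follows from a
general theorem for holomorphic forward maps (Theorem \ref{thm:main}).

More specifically, we add a negative power of $\log N_p$ to the noise variance
and extrapolate back, with an order of almost $\log N_p$. The modified integrand
then needs a full tensor rule in only $o(\log N_p)$ variables, which is
affordable. The difficulty is to show that such a large inflation leaves a bias
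smaller than every power of $N_p^{-1}$. Smoothness of the density of the
observables is not enough for this. We need a right inverse of the Jacobian whose
norm grows only polynomially in the size $R$ of the log-permeability, and which
uses fewer than $R^2$ modes, whereas standard elliptic estimates lose a factor
$e^{CR}$. We obtain it from an exact symmetry of the Darcy equation, together
with an estimate showing that the pressure varies on the length scale $R^{-1/2}$.
About $R^{d/2}$ modes then suffice, which is few enough exactly when $d\le3$.

Several ingredients are known. Extrapolation in the noise variance was proposed
in \cite{SS16} for concentration at a point, and extrapolation of tempered
posteriors is studied in \cite{Xi}. At $\sigma=0$ our modified likelihood is a
Gaussian-based higher-order kernel of the kind used in density estimation
\cite{WS}. The bias estimate is a quantitative form of Malliavin's integration by
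parts \cite{Nualart}, with Ehrenpreis cutoffs \cite{Hormander} and an
interpolation argument in the spirit of \cite{BC}. The use of parity to reach the
quadrature exponent $2\alpha/d-1$ follows Zech and Schwab \cite{ZS}, who treat a
fixed integrand with bounded parameters. The symmetry of the Darcy equation is
familiar in current density imaging \cite{NTV}.

Section \ref{sec:bayes} states the setting. Section \ref{sec:extra} introduces
the extrapolated likelihood and bounds its bias. Section \ref{sec:quad} defines
the quadrature and proves the general convergence theorem. Section
\ref{sec:appl} applies it to two nonlinear inverse problems, and Section
\ref{sec:concl} concludes. Appendix \ref{app} treats the Hessian-based
parametrization.

\section{Infinite-dimensional Bayesian Inversion}\label{sec:bayes}

\subsection{The Gaussian prior and the forward map}

Let $X$ be a real Banach space with norm $\|\cdot\|$, continuously embedded in
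$L^2(D)$ for a bounded domain $D\subset\bbR^d$. The norm of its complexification
$X_\bbC$ extends that of $X$ and satisfies
$\|\re\zeta\|,\|\im\zeta\|\le\|\zeta\|$. Let $(\psi_j)_{j\ge1}\subset X$ be
orthonormal in $L^2(D)$, with dense span in $X$. The prior $\mu_0$ is the law of
\begin{equation}\label{eq:KL}
m(\bsxi)=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\psi_j,\qquad
\lambda_j>0,\quad \xi_j\ \text{i.i.d. } \mathcal N(0,1).
\end{equation}
We write $X_n=\operatorname{span}\{\psi_1,\dots,\psi_n\}$, and
$\|h\|_E^2=\sum_j\langle h,\psi_j\rangle^2/\lambda_j$ for the norm of the
Cameron--Martin space $E$. The parameter-to-observable map is $\cG:X\to\bbR^K$.
Throughout, $C$ and $c$ are positive constants that may change from line to line.
They never depend on the noise level or on the size of the quadrature rule.

\begin{assumption}\label{ass:hol}\leavevmode
\begin{enumerate}
\item[A.1] There is $a>1$ with $b_j:=\sqrt{\lambda_j}\|\psi_j\|\le Cj^{-a}$, and
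$\lambda_j^{-1}$ grows at most polynomially.
\item[A.2] For some $r_0\in(0,1]$, the map $\cG$ extends holomorphically to
\[
\cU=\{m+\zeta:\ m\in X,\ \zeta\in X_\bbC,\ \|\zeta\|<r_0/(1+\|m\|)\},
\]
and $|\cG(m+\zeta)-\cG(m)|\le C$ for all such $m$ and $\zeta$.
\end{enumerate}
\end{assumption}

By A.1, $\mu_0$ is a Gaussian measure with full support in $X$. By A.2 and
Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\|D^j\cG(m+\zeta)\|\le CR^j\qquad
(j=1,2,\ \ R\ge1,\ \ \|m\|\le R,\ \ \|\zeta\|\le r_0/(4R)).
\end{equation}
Fix any $c_0>0$. The class $\cH$ of QoI consists of the functions $Q:X\to\bbR$
that extend holomorphically to $\cU$ with
\[
\|Q\|_\cH:=\sup_{m\in\cU}e^{-c_0\|m\|}|Q(m)|<\infty .
\]

\subsection{Bayes' formula and the computation of statistics}

Let $\phi_t(v)=(2\pi t)^{-K/2}\exp(-v\cdot v/(2t))$, where the dot product is
extended bilinearly to $\bbC^K$. The data are $y=\cG(m)+\sigma\eta$ with
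$\eta\sim\mathcal N(0,I)$. For $\sigma>0$, Bayes' formula gives the posterior
expectation
\begin{equation}\label{eq:bayes}
\bbE^y_\sigma[Q]=\frac{Z^y_\sigma(Q)}{Z^y_\sigma(1)},\qquad
Z^y_\sigma(Q)=\int_X Q(m)\,\phi_{\sigma^2}(y-\cG(m))\,d\mu_0(m).
\end{equation}
We set $Z_0^y(Q)=\lim_{\sigma\to0}Z^y_\sigma(Q)$. Proposition \ref{prop:bias}
shows that this limit exists and is the continuous density at $y$ of the image of
$Q\mu_0$ under $\cG$. Hence $\bbE_0^y[Q]$ is the continuous version of the
conditional expectation of $Q$ given $\cG(m)=y$.

\subsection{Nondegenerate data}

Let $\cY\subset\cG(X)$ be a compact set of data, and let $\cY_\delta$ be its
closed $\delta$-neighborhood. The next assumption says that near $\cY$ the
observables can be moved at polynomial cost, using few modes.

\begin{assumption}\label{ass:nd}
The derivative $D\cG(m)$ is onto whenever $\cG(m)\in\cY$. Moreover, there are
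$\delta>0$, $0\le\kappa<2$ and $\rho_X,\rho_E\ge0$ with the following property.
For every sufficiently large $R$ there are an integer $n_R\le CR^\kappa$ and a
Borel set $B_R\subset\{\|m\|\le R\}$ with $\mu_0(X\setminus B_R)\le Ce^{-cR^2}$,
such that for each $m$ in
\[
S_R=\{m\in B_R:\ \cG(m)\in\cY_{2\delta}\}
\]
there are $h_1,\dots,h_K\in X_{n_R}$ with
\[
D\cG(m)h_k=e_k,\qquad \|h_k\|\le CR^{\rho_X},\qquad \|h_k\|_E\le CR^{\rho_E}.
\]
\end{assumption}

Here $e_k$ is the $k$th unit vector. We put
\begin{equation}\label{eq:beta0}
\beta_0=\max\{\rho_E,\ \kappa+3+2\rho_X\}.
\end{equation}

\begin{lemma}\label{lem:pos}
Under Assumption \ref{ass:hol}, let $D\cG(m_*)$ be onto and let $\cV$ be a
neighborhood of $m_*$. Then $\int_\cV\phi_{\sigma^2}(y-\cG)\,d\mu_0\ge c$ for all
$0<\sigma\le1$ and all $y$ near $\cG(m_*)$. In particular, under Assumption
\ref{ass:nd}, $Z^y_\sigma(1)\ge c$ for $y\in\cY$ and $0<\sigma\le1$.
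\end{lemma}

\begin{proof}
Choose $K$ of the $\psi_j$ on whose span $D\cG(m_*)$ is invertible. Write
$m=t+m'$, with $t$ in this span and $m'$ orthogonal to it. The two parts are
independent under $\mu_0$. For $m'$ near $m'_*$ and $y$ near $\cG(m_*)$, the
implicit function theorem gives $t(y,m')$ near $t_*$ with $\cG(t(y,m')+m')=y$.
If in addition $\|t-t(y,m')\|\le c\sigma$, then $m\in\cV$ and
$|y-\cG(m)|\le\sigma$. Since $\mu_0$ has full support, these $m$ have probability
at least $c\sigma^K$. On this set the integrand is at least $c\sigma^{-K}$. The
last claim follows by compactness.
\end{proof}

\section{The Extrapolated Likelihood}\label{sec:extra}

\subsection{Construction}

Fix an exponent $\beta>\beta_0$. For $N\ge16$ we set
\begin{equation}\label{eq:par1}
\ell=\log N,\qquad \tau=\ell^{-\beta},\qquad
L=\big\lceil\ell/\sqrt{\log\ell}\,\big\rceil .
\end{equation}
We call a quantity \emph{negligible} if it is $O(N^{-p})$ for every $p$,
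uniformly in $\sigma\le1$, $y\in\cY$ and $\|Q\|_\cH\le1$. Note that
$C^L=N^{o(1)}$, while $\ell^{-cL}$ and $e^{-c\ell\log\ell}$ are negligible.

We replace $\phi_{\sigma^2}$ by the Taylor polynomial of $\phi_t$ about the
inflated variance $t=\sigma^2+\tau$:
\begin{equation}\label{eq:kernel}
\widetilde\phi_\sigma(v)=\sum_{k=0}^{L-1}\frac{(-\tau)^k}{k!}\,\partial_t^k\phi_t(v)
=\phi_t(v)\sum_{k=0}^{L-1}\Big(\frac\tau t\Big)^k\,
\mathsf L_k^{(K/2-1)}\Big(\frac{v\cdot v}{2t}\Big).
\end{equation}
The second expression follows from the generating function of the Laguerre
polynomials $\mathsf L_k^{(K/2-1)}$. Both expressions make sense at $\sigma=0$.

\begin{lemma}\label{lem:kernel}
Let $\sigma>0$ and $\cE=\phi_{\sigma^2}-\widetilde\phi_\sigma$. Then
\begin{enumerate}
\item[(i)] $|\widetilde\phi_\sigma(v)|\le2^L\tau^{-K/2}\exp(7|\im v|^2/\tau)$ for
$v\in\bbC^K$, and $\|\cE\|_{L^1(\bbR^K)}\le C2^L$;
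\item[(ii)] $|\cE(v)|\le(C\tau L)^L$ for real $v$ with $|v|\ge\delta$;
\item[(iii)] the Fourier transform satisfies
$|\widehat\cE(\omega)|\le(\tau|\omega|^2/2)^L/L!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t>0$ and $v=v_1+\ii v_2$. On the complex circle $|t'-t|=t/2$ we have
$|1/t'|\le2/t$ and $\re(1/t')\ge2/(3t)$. Therefore
\[
\re\frac{v\cdot v}{2t'}\ge\frac{|v_1|^2}{3t}-\frac{|v_2|^2+2|v_1||v_2|}{t}
\ge\frac{|v_1|^2}{6t}-\frac{7|v_2|^2}{t}.
\]
Cauchy's estimate gives
\[
\frac{|\partial_t^k\phi_t(v)|}{k!}\le\Big(\frac2t\Big)^kt^{-K/2}
\exp\Big(\frac{7|v_2|^2}{t}-\frac{|v_1|^2}{6t}\Big).
\]
Summing over $k<L$ with $t=\sigma^2+\tau\ge\tau$ proves (i). For real $v$ with
$|v|\ge\delta$, Taylor's theorem gives
$|\cE(v)|\le(2\tau)^L\sup_{t>0}t^{-L-K/2}e^{-\delta^2/(6t)}$, which proves (ii).
Finally, with $x=\tau|\omega|^2/2$,
\[
0\le\widehat\cE(\omega)=e^{-\sigma^2|\omega|^2/2}\,e^{-x}\sum_{k\ge L}\frac{x^k}{k!}
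\le\frac{x^L}{L!}. \qedhere
\]
\end{proof}

\subsection{Regularity of the distribution of the observables}

We now integrate by parts up to $R^2$ times on the set $S_R$.

\begin{lemma}\label{lem:ibp}
Under Assumptions \ref{ass:hol} and \ref{ass:nd}, for large $R$ there is a Borel
function $\eta_R:X\to[0,1]$, equal to $1$ on $S_R$, such that
\begin{equation}\label{eq:decay}
\Big|\int_XQ\,\eta_R\,e^{-\ii\omega\cdot\cG}\,d\mu_0\Big|
\le V_R\Big(\frac{A_R}{|\omega|}\Big)^j
\end{equation}
for $\|Q\|_\cH\le1$, $\omega\in\bbR^K\setminus\{0\}$ and all integers
$0\le j\le R^2$. Here
\[
A_R=CR^{1+\beta_0},\qquad V_R=\exp(CR+CR^\kappa\log R).
\]
\end{lemma}

\begin{proof}
Put $n=n_R$, $J=\lfloor R^2\rfloor$ and $r=c_1R^{-2-\rho_X}$, where $c_1$ is a
small constant. Let $H=CR^{\rho_X}$ be the bound for $\|h_k\|$ in Assumption
\ref{ass:nd}. Give $X_n$ the Lebesgue measure of the Euclidean norm
$\|\cdot\|_E$. Under $\mu_0$ we have $m=x+z$, where $x\in X_n$ has the standard
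Gaussian density $g$ and $z$ is independent of $x$.

\emph{The cutoff.} Two $\|\cdot\|$-balls in $X_n$ of radius $s$, whose centers
differ by a small vector $h$, share a ball of radius $s-\|h\|/2$. Hence the
derivative in direction $h$ of the uniform probability density on such a ball is
a measure of total variation at most $n\|h\|/s$. Let $\chi$ be the convolution of
$J$ of these densities, centered at $0$ with $s=r/(2J)$, and of one smooth
probability density supported in $\{\|x\|\le r/2\}$. Then $\chi$ is smooth and is
supported in $\{\|x\|\le r\}$. Placing each derivative on a different factor
gives
\begin{equation}\label{eq:chi}
\|\partial_{v_1}\cdots\partial_{v_j}\chi\|_{L^1}\le(2nJ/r)^j\prod_{i=1}^j\|v_i\|
\qquad(j\le J,\ v_i\in X_n).
\end{equation}
Let $S^+$ be the open $2r$-neighborhood of $S_R$ in $X$, and define
$\eta_R(m)=\int_{X_n}1_{S^+}(m-v)\chi(v)\,dv$. This function equals $1$ on $S_R$.
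The integral in \eqref{eq:decay} is
\begin{equation}\label{eq:split}
\bbE_z\int_{X_n}1_{S^+}(x_*+z)\,I(x_*,z)\,dx_*,\qquad
I(x_*,z)=\int_{X_n}F_0(x)\,e^{-\ii\omega\cdot\cG(x+z)}\,dx,
\end{equation}
where $F_0(x)=Q(x+z)\chi(x-x_*)g(x)$. For fixed $z$, the set
$\{x_*:x_*+z\in S^+\}$ has diameter at most $3R$ in $X$. By A.1 its diameter in
$E$ is at most $R^C$, so its volume is at most $R^{Cn}$. It remains to bound
$I(x_*,z)$ uniformly on this set.

\emph{Derivative bounds.} Fix such $x_*$ and $z$. Choose $m_*\in S_R$ with
$\|x_*+z-m_*\|<2r$, and let $h_1,\dots,h_K$ be the directions that Assumption
\ref{ass:nd} provides at $m_*$. Write
$\partial^\gamma=\partial_{h_1}^{\gamma_1}\cdots\partial_{h_K}^{\gamma_K}$.
Fourier inversion and H\"older's inequality give
$\|\partial^\gamma g\|_\infty\le(C\sqrt J R^{\rho_E})^{|\gamma|}$ for
$|\gamma|\le J$. With this constant $C$, put
\[
A=6nJH/r+C\sqrt J R^{\rho_E},\qquad
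[F]_j=\max_{|\gamma|\le j}A^{-|\gamma|}\|\partial^\gamma F\|_{L^1}.
\]
Then $A\le CR^{1+\beta_0}$. By \eqref{eq:chi} and Leibniz' rule,
$[\chi(\cdot-x_*)g]_J\le1$.

Let $F$ be smooth and supported in $\{\|x-x_*\|\le r\}$. Let $\varphi$ be
holomorphic, with $|\varphi|\le1$, on the complex ball of radius $4r$ about
$m_*$. On the support of $F$, Cauchy's estimate gives
$|\partial^\gamma\varphi(x+z)|\le(|\gamma|H/r)^{|\gamma|}$. Since
$\binom ji i^i\le(eJ)^i$ for $j\le J$, Leibniz' rule yields
\begin{equation}\label{eq:mult}
[\varphi(\cdot+z)F]_j\le[F]_j\sum_{i\ge0}\Big(\frac{eJH}{rA}\Big)^i\le2[F]_j
\qquad(j\le J).
\end{equation}
In particular $[F_0]_J\le2e^{c_0(R+1)}$.

\emph{Integration by parts.} Let $M(m)$ be the matrix with columns $D\cG(m)h_l$,
so that $M(m_*)$ is the identity. If $c_1$ is small, \eqref{eq:cauchy} gives
$\|M(m)-M(m_*)\|\le1/2$ on the complex ball of radius $4r$. The entries of
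$M^{-1}$ are therefore holomorphic and bounded by $2$ there. Moreover,
\[
\sum_l(M^{-1})_{lk}\,\partial_{h_l}e^{-\ii\omega\cdot\cG}
=-\ii\omega_ke^{-\ii\omega\cdot\cG}.
\]
Put $T_kF=\sum_l\partial_{h_l}\big((M^{-1})_{lk}F\big)$. By \eqref{eq:mult},
$[T_kF]_{j-1}\le4KA[F]_j$. Integrating by parts $j$ times, we obtain
\[
|\omega_k|^j\,|I(x_*,z)|\le\|T_k^jF_0\|_{L^1}\le2e^{c_0(R+1)}(4KA)^j .
\]
Choose $k$ with $|\omega_k|\ge|\omega|/\sqrt K$ and insert this bound in
\eqref{eq:split}.
\end{proof}

\subsection{The extrapolation error}

\begin{proposition}\label{prop:bias}
Under Assumptions \ref{ass:hol} and \ref{ass:nd}, let $\|Q\|_\cH\le1$. The image
$P$ of $Q\mu_0$ under $\cG$ has a continuous density on $\cY_\delta$. For
$y\in\cY$, the limit $Z_0^y(Q)$ exists and equals this density, and
$|Z^y_\sigma(Q)|\le C$ for $0\le\sigma\le1$. If $\beta>\beta_0$, then
\begin{equation}\label{eq:bias}
Z^y_\sigma(Q)-\int_XQ(m)\,\widetilde\phi_\sigma(y-\cG(m))\,d\mu_0(m)
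\end{equation}
is negligible, uniformly for $0\le\sigma\le1$.
\end{proposition}

\begin{proof}
Let $P_R$ be the image of $Q\eta_R\mu_0$ under $\cG$. Apply \eqref{eq:decay} with
exponent $0$ on $\{|\omega|\le A_R\}$ and with exponent $j+K+1$ elsewhere. This
gives
\begin{equation}\label{eq:moments}
\int_{\bbR^K}|\omega|^j|\widehat P_R(\omega)|\,d\omega\le CV_RA_R^{j+K}
\qquad(0\le j\le R^2-K-1).
\end{equation}
Since $\kappa<2$, it follows that $P_R$ has a density $p_R$ with Lipschitz
constant at most $e^{o(R^2)}$. By Fernique's theorem,
$\|Q\|_{L^2(\mu_0)}\le C$. Since $\eta_R=1$ on $S_R$, we get
\begin{equation}\label{eq:tv}
|P-P_R|(\bbR^K)\le C,\qquad
|P-P_R|(\cY_{2\delta})\le\int_{X\setminus B_R}|Q|\,d\mu_0\le Ce^{-cR^2}.
\end{equation}
For a Lipschitz function $p$ and $\epsilon\le\delta$, averaging over balls of
radius $\epsilon$ shows that
\[
\sup_{\cY_\delta}|p|\le\epsilon\operatorname{Lip}(p)
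+C\epsilon^{-K}\|p\|_{L^1(\cY_{2\delta})}.
\]
Take $p=p_{2R}-p_R$ and $\epsilon=e^{-cR^2/(K+1)}$. We obtain
$|p_{2R}-p_R|\le Ce^{-c'R^2}$ on $\cY_\delta$, with $c'>0$. Now sum over
$R,2R,4R,\dots$ and use \eqref{eq:tv}. This shows that on $\cY_\delta$ the
measure $P-P_R$ has a continuous density bounded by $Ce^{-c'R^2}$. Taking $R$
fixed, we see that $P$ has a continuous density bounded by $C$ there. The claims
about $Z^y_\sigma(Q)=(\phi_{\sigma^2}*P)(y)$ follow.

For $\sigma>0$, the difference \eqref{eq:bias} equals $(\cE*P)(y)$. Split $P$
into three parts: $P_R$, the restriction of $P-P_R$ to $\cY_\delta$, and the
rest. We bound their contributions by parts (iii), (i) and (ii) of Lemma
\ref{lem:kernel}, respectively. With \eqref{eq:moments} for $j=2L$, this gives
\[
|(\cE*P)(y)|\le CV_RA_R^K\Big(\frac{e\tau A_R^2}{2L}\Big)^L
+C2^Le^{-c'R^2}+C(C\tau L)^L,
\]
provided that $2L+K+1\le R^2$. Take $R^2=\ell\log\ell$. Then
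\[
V_RA_R^K=N^{o(1)},\qquad \tau A_R^2/L=\ell^{\beta_0-\beta+o(1)},\qquad
\tau L=\ell^{1-\beta+o(1)}.
\]
Since $\beta>\beta_0\ge3$, all three terms are negligible. The case $\sigma=0$
follows by letting $\sigma\to0$ with $N$ fixed.
\end{proof}

\section{Sparse Quadrature for Bayesian Inversion}\label{sec:quad}

\subsection{Sparse quadrature}

Let $U_\nu$ be the Gauss--Hermite rule with $\nu+1$ points for
$\mathcal N(0,1)$. It is a symmetric probability measure and is exact up to
degree $2\nu+1$. Let $U_{-1}=0$, and let $U_\infty$ denote the exact integral.
For a finite downward closed set $\Lambda$ of finitely supported multi-indices,
the sparse quadrature is
\[
\cQ_\Lambda=\sum_{\bsnu\in\Lambda}\triangle_\bsnu,\qquad
\triangle_\bsnu=\bigotimes_{j\ge1}(U_{\nu_j}-U_{\nu_j-1}).
\]
In addition to \eqref{eq:par1}, we set
\[
n=\lceil\ell/(\log\ell)^2\rceil,\qquad q=\lceil\ell^{\beta+3}\rceil,\qquad
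w_\bsnu=\prod_{j>n}(4j/n)^{\nu_j},
\]
and we choose the index set
\begin{equation}\label{eq:index}
\Lambda_N=\{\bsnu:\ \nu_j\le q\text{ for }j\le n,\ \ w_\bsnu\le N\}
=\{0,\dots,q\}^n\times\Lambda'.
\end{equation}
Thus $\cQ_{\Lambda_N}=U_q^{\otimes n}\otimes\cQ_{\Lambda'}$. With the
parametrization \eqref{eq:KL}, our estimates of \eqref{eq:bayes} are
\begin{equation}\label{eq:est}
\widehat Z^y_{\sigma,N}(Q)=\cQ_{\Lambda_N}\big[Q\,\widetilde\phi_\sigma(y-\cG)\big],
\qquad
\widehat\bbE^y_{\sigma,N}[Q]=\frac{\widehat Z^y_{\sigma,N}(Q)}{\widehat Z^y_{\sigma,N}(1)}.
\end{equation}

For $p>1$, summing over all multi-indices in the variables $j>n$ gives
\begin{equation}\label{eq:sum}
\sum_\bsnu2^{|\bsnu|}w_\bsnu^{-p}
=\prod_{j>n}\Big(1-2\Big(\frac n{4j}\Big)^p\Big)^{-1}\le e^{C_pn}=N^{o(1)},
\end{equation}
where $|\bsnu|=\sum_j\nu_j$. Hence
$\sum_{\bsnu\in\Lambda'}2^{|\bsnu|}\le N^{1+o(1)}$. We also have
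$(q+1)^n=N^{o(1)}$ and $\prod_j(\nu_j+1)\le2^{|\bsnu|}$. So the number $N_p$ of
quadrature points satisfies
\begin{equation}\label{eq:count}
N_p\le N^{1+o(1)}.
\end{equation}

By a \emph{product rule} we mean a probability measure
$U=\bigotimes_jU_{\nu_j}$ with $0\le\nu_j\le\infty$. The same count shows that
$\cQ_{\Lambda'}$ is a sum of at most $N^{1+o(1)}$ product rules with signs
$\pm1$.

\subsection{Dimension- and noise-independent convergence rates}

We need two facts about Gauss--Hermite rules. The use of Cram\'er's inequality in
the second one follows \cite{Chen}.

\begin{lemma}\label{lem:GH}\leavevmode
\begin{enumerate}
\item[(i)] Under A.1, let $z_k=\sum_{j>k}\sqrt{\lambda_j}\xi_j\psi_j$. For every
product rule $U$ and every $k\ge0$,
\[
U\big[\exp\big(c(k+1)^{2a-1}\|z_k\|^2\big)\big]\le e^{C(k+1)}.
\]
In particular, $U[e^{c\|m\|^2}]\le C$ and $U[\|z_n\|^{4L}]\le(CLn^{-a})^{4L}$.
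\item[(ii)] Let $2\le L\le q$, and let $g$ be smooth with
$g,\dots,g^{(L)}\in L^2(U_\infty)$. Then
\[
|(U_\infty-U_q)g|\le2q^{(1-L)/2}\|g^{(L)}\|_{L^2(U_\infty)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The even derivatives of $\xi^{2i}$ are nonnegative, so the error formula for
Gauss rules gives
\begin{equation}\label{eq:even}
0\le U_\nu[\xi^{2i}]\le U_\infty[\xi^{2i}]=(2i-1)!!.
\end{equation}
Thus $U_\nu[e^{t\xi^2}]\le(1-2t)^{-1/2}\le e^{2t}$ for $0\le t\le1/4$. Put
$t_j=\frac14((k+1)/j)^a$. By the Cauchy--Schwarz inequality,
$\|z_k\|^2\le C(k+1)^{1-2a}\sum_{j>k}t_j\xi_j^2$. Since
$\sum_{j>k}t_j\le C(k+1)$, the exponential bound in (i) follows. It implies
$U[\|z_n\|^{4L}]\le(2L)!\,(Cn^{1-2a})^{2L}e^{Cn}$, which is at most
$(CLn^{-a})^{4L}$ because $n\le L$.

For (ii), expand $g=\sum_kg_kH_k$ in orthonormal Hermite polynomials. Then
$\|g^{(L)}\|^2=\sum_{k\ge L}g_k^2\,k!/(k-L)!$. Cram\'er's inequality
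$|H_k(\xi)|\le1.09\,e^{\xi^2/4}$ shows that the series converges locally
uniformly and that $|U_q[H_k]|\le2$. Hence the error is at most
\[
2\sum_{k\ge2q+2}|g_k|\le2\|g^{(L)}\|\Big(\sum_{i>q}i^{-L}\Big)^{1/2}
\le2q^{(1-L)/2}\|g^{(L)}\|. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:hol} and \ref{ass:nd} hold, and let
$\beta_0<\beta<2a-2$. For every $s<2a-1$ there are $C$ and $N_0$ such that
\begin{equation}\label{eq:main}
\big|Z^y_\sigma(Q)-\widehat Z^y_{\sigma,N}(Q)\big|
+\big|\bbE^y_\sigma[Q]-\widehat\bbE^y_{\sigma,N}[Q]\big|
\le C\|Q\|_\cH\,N_p^{-s}
\end{equation}
for all $N\ge N_0$, $Q\in\cH$, $y\in\cY$ and $0\le\sigma\le1$.
\end{theorem}

\begin{proof}
Let $\|Q\|_\cH\le1$ and $f=Q\,\widetilde\phi_\sigma(y-\cG)$, and let $N$ be
large. By continuity it suffices to consider $\sigma>0$. We claim that
\begin{equation}\label{eq:claim}
\Big|\int_Xf\,d\mu_0-\cQ_{\Lambda_N}[f]\Big|\le N^{1-2a+o(1)}
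\end{equation}
uniformly in $Q$, $y$ and $\sigma$. Together with Proposition \ref{prop:bias} and
\eqref{eq:count}, this bounds the first term in \eqref{eq:main}. The bound for
the second term then follows from $Z^y_\sigma(1)\ge c$ and
$|Z^y_\sigma(Q)|\le C$.

\emph{Step 1: holomorphy of the integrand.} For $m\in X$ put
$r(m)=r_0\sqrt{\tau L}/(1+\|m\|)$, and note that $\tau L<1$. By A.2 and the
Schwarz lemma, $|\im\cG(m+\zeta)|\le C\sqrt{\tau L}$ for $\|\zeta\|\le r(m)$.
Lemma \ref{lem:kernel}(i) gives
\begin{equation}\label{eq:fbound}
|f(m+\zeta)|\le Me^{c_0\|m\|}\quad\text{for }\|\zeta\|\le r(m),\qquad
M=C^L\tau^{-K/2}=N^{o(1)}.
\end{equation}

\emph{Step 2: the first $n$ variables.} Cauchy's estimate gives
$|\partial_{\xi_j}^Lf|\le L!\,(b_j/r(m))^LMe^{c_0\|m\|}$. By Lemma
\ref{lem:GH}(i), the $L^2(U)$ norm of $(1+\|m\|)^Le^{c_0\|m\|}$ is at most
$(C\sqrt L)^L$ for every product rule $U$. Thus
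$\|\partial^L_{\xi_j}f\|_{L^2(U)}\le M(CL/\sqrt\tau)^L$. Replace $U_\infty$ by
$U_q$ in the variables $\xi_1,\dots,\xi_n$, one at a time. By Lemma
\ref{lem:GH}(ii), the integral changes by at most
\[
2nM\sqrt q\,\big(CL/\sqrt{\tau q}\big)^L\le2nM\sqrt q\,(C\ell^{-1/2})^L,
\]
which is negligible.

It remains to bound $U_q^{\otimes n}[|\mathrm{err}(x)|]$. Here $x\in X_n$, and
$\mathrm{err}(x)$ is the error of $\cQ_{\Lambda'}$ for $f(x+z)$, viewed as a
function of $z=z_n$. Put $R^2=\ell\log\ell$. By \eqref{eq:fbound} and Lemma
\ref{lem:GH}(i), we always have $|\mathrm{err}(x)|\le N^{1+o(1)}e^{c_0\|x\|}$,
and
\[
U_q^{\otimes n}\big[e^{c_0\|x\|}1_{\{\|x\|>R\}}\big]\le Ce^{-cR^2}.
\]
So the points with $\|x\|>R$ contribute a negligible amount. From now on we fix
$x$ with $\|x\|\le R$.

\emph{Step 3: reduction to a polynomial.} Put $r=r_0\sqrt{\tau L}/(1+R)$ and
$M'=Me^{c_0R}=N^{o(1)}$. On the complex ball of radius $r$, the function
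$f(x+\cdot)$ is holomorphic and bounded by $M'$. Let $T$ be its Taylor polynomial
of degree $2L-1$ at $0$. The homogeneous term of degree $i$ is bounded by
$M'(\|z\|/r)^i$. For all real $z$ we therefore have
\[
|f(x+z)-T(z)|\le3M'e^{c_0\|z\|}(2\|z\|/r)^{2L}.
\]
Indeed, for $\|z\|\le r/2$ we sum the tail of the Taylor series, and for
$\|z\|>r/2$ we bound $f$ and $T$ separately. By Lemma \ref{lem:GH}(i), every
product rule integrates the right side to at most $M'(C\epsilon)^{2L}$, where
\begin{equation}\label{eq:eps}
\epsilon=Ln^{-a}/r=\ell^{\,1-a+\beta/2+o(1)}.
\end{equation}
Since $\beta<2a-2$, this bound is negligible. Hence $f-T$ contributes a
negligible amount to $\mathrm{err}(x)$.

\emph{Step 4: the polynomial.} Write $T=\sum_{|\bsmu|<2L}t_\bsmu\bsxi^\bsmu$, in
the variables $j>n$. The series of absolute values is dominated by a polynomial
in $\sum_jb_j|\xi_j|$, so we may integrate term by term. Apply Cauchy's estimate
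on the polydisc with radii $r\mu_j/(2Lb_j)$. By \eqref{eq:eps}, we have
$2Lb_j/r\le C\epsilon(n/j)^a\le(n/(4j))^a$ for large $N$. Therefore
\begin{equation}\label{eq:taylor}
|t_\bsmu|\le M'\,w_\bsmu^{-a}\prod_{j:\,\mu_j>0}\mu_j^{-\mu_j}.
\end{equation}

By symmetry, a monomial with an odd exponent is integrated exactly. Consider an
even monomial $\bsxi^{2\bsmu}$. The difference $\triangle_\bsnu[\bsxi^{2\bsmu}]$
vanishes unless $\bsnu\le\bsmu$ and $\bsnu$ has the same support as $\bsmu$. The
remaining differences sum to the exact integral. Hence the quadrature error is
zero if $\bsmu\in\Lambda'$. Otherwise, by \eqref{eq:even}, it is at most
\[
\prod_{j:\,\mu_j>0}\mu_j\,(2\mu_j-1)!!\le\prod_{j:\,\mu_j>0}(2\mu_j)^{2\mu_j}.
\]
By \eqref{eq:taylor} and \eqref{eq:sum}, the error for $T$ is thus at most
\[
M'\sum_{w_\bsmu>N}w_\bsmu^{-2a}\le M'N^{p-2a}e^{C_pn}\qquad(1<p<2a).
\]
Since $p$ can be taken arbitrarily close to $1$, this proves \eqref{eq:claim}.
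\end{proof}

\begin{remark}
The points and weights depend only on the prior, $\beta$ and $N$. The method
needs no MAP point and no derivative of $\cG$. Once $\cG$ and $Q$ have been
evaluated at the points, each new pair $(y,\sigma)$ costs $N^{1+o(1)}$ arithmetic
operations and no PDE solve.
\end{remark}

\section{Applications}\label{sec:appl}

We treat a semilinear version of the source problem in \cite{CVG}, and then
Darcy flow. In both cases $d\le3$.

\subsection{A semilinear source problem}

Let $D$ be a bounded Lipschitz domain, and let $u\in H_0^1(D)$ solve
$-\Delta u+\tanh u=m$. We observe $\cG_k(m)=\langle o_k,u\rangle$, where
$o_1,\dots,o_K\in L^2(D)$ are linearly independent. We take $X=L^2(D)$ and the
prior covariance $(-\Delta)^{-\alpha}$ with Dirichlet boundary conditions.

\begin{proposition}
If $\alpha>5d/2$ and $3<\beta<2\alpha/d-2$, then \eqref{eq:main} holds for every
compact $\cY\subset\bbR^K$ and every $s<2\alpha/d-1$.
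\end{proposition}

\begin{proof}
Weyl's law gives A.1 with $a=\alpha/d$. Put $V=\tanh'(u)$, so that $0\le V\le1$.
The operator $(-\Delta+V)^{-1}:L^2\to L^\infty$ is bounded uniformly in $m$. The
change $w$ in $u$ caused by a perturbation $\zeta$ of $m$ satisfies
\[
w=(-\Delta+V)^{-1}\big(\zeta-[\tanh(u+w)-\tanh u-Vw]\big).
\]
For small complex $\zeta$, the right side is a holomorphic contraction on a small
ball of $L^\infty$, with both radii independent of $m$. This gives A.2.

Let $o=\sum_kt_ko_k$ with $|t|=1$. Then $t\cdot D\cG(m)h=\langle p,h\rangle$,
where $p=(-\Delta+V)^{-1}o$. Uniformly in $m$ and $t$, we have
$c\le\|\nabla p\|\le C$ and $\|\nabla p\|^2\le\|o\|\|p\|$. So $\|p\|\ge c$, and
the projection of $p$ onto one fixed space $X_{n_0}$ has norm at least $c/2$.
Thus $D\cG(m)$ has a uniformly bounded right inverse with values in $X_{n_0}$.
Also $\cG(X)=\bbR^K$, since every $u\in C_c^\infty(D)$ is the solution for some
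$m$. Assumption \ref{ass:nd} therefore holds with $B_R=\{\|m\|\le R\}$ and
$\kappa=\rho_X=\rho_E=0$, so that $\beta_0=3$.
\end{proof}

\subsection{Darcy flow with lognormal permeability}

\subsubsection{Problem setup}

Let $D=(0,1)^d$, and let the pressure $u=u(m)$ solve
\begin{equation}\label{eq:darcy}
-\operatorname{div}(e^m\nabla u)=0\ \text{ in }D,\qquad
u=0\text{ on }\{x_1=0\},\qquad u=1\text{ on }\{x_1=1\},
\end{equation}
with zero flux through the other faces. We observe
$\cG(m)=(u(x^1),\dots,u(x^K))$ at distinct points of $D$. The prior covariance is
$\cC_0=(I-\Delta)^{-\alpha}$ with Neumann boundary conditions. Its eigenfunctions
$\psi_j$ are products of cosines, and its eigenvalues in decreasing order satisfy
$\lambda_j\asymp j^{-2\alpha/d}$.

For a small $\theta>0$, let $X$ be the closed span of the $\psi_j$ in the
H\"older space $C^\theta(\overline D)$. It contains all Lipschitz functions, and
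A.1 holds with $a=(\alpha-\theta)/d$. We take $r_0=1$. For suitable $c_0$, the
class $\cH$ contains any given polynomial in point values of $m$, $e^m$ and $u$;
for $u$ this follows from Lemma \ref{lem:hol} below. Define
\[
\cO=\{y\in\cG(X):\ y_k\ne y_l\text{ for }k\ne l\}.
\]

\begin{theorem}\label{thm:darcy}
Let $\alpha\ge4$ if $d=1$, $\alpha\ge7$ if $d=2$, and $\alpha\ge14$ if $d=3$.
Take $\beta=2\alpha/d-2.01$.
\begin{enumerate}
\item[(a)] The set $\cO$ is open, and $\cG(m)\in\cO$ for $\mu_0$-almost every $m$.
\item[(b)] Let $s<2\alpha/d-1$, and let $\theta$ be sufficiently small. For every
compact $\cY\subset\cO$ there are $C$ and $N_0$ such that \eqref{eq:main} holds
for all $N\ge N_0$, $Q\in\cH$, $y\in\cY$ and $0\le\sigma\le1$.
\item[(c)] Let $y\in\cO$. Every deterministic algorithm for $\bbE_1^y[Q]$ that
uses $N_p$ values of $Q$ on $X$, chosen adaptively or not, has error at least
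$cN_p^{-(2\alpha/d-1)}$ for some $Q$ with $\|Q\|_\cH\le1$.
\end{enumerate}
\end{theorem}

\subsubsection{Polynomial bounds for the forward map}

We extend $m$ to $\bbR^d$ as a function that is even and $2$-periodic in each
variable. We extend $u$ so that $u-x_1$ is $2$-periodic, odd in $x_1$, and even
in the other variables. Then $\operatorname{div}(e^m\nabla u)=0$ holds weakly in
all of $\bbR^d$. The $C^k$ norms below refer to these extensions. For real $m$,
the maximum principle gives $0<u<1$ in $D$.

\begin{lemma}\label{lem:hol}
For each $x\in D$, the map $m\mapsto u(m)(x)$ is holomorphic and bounded on
$\cU$. In particular, A.2 holds.
\end{lemma}

\begin{proof}
Let $m\in X_\bbC$ with $\|\im m\|_\infty<1$. By the Lax--Milgram lemma, $u(m)$ is
holomorphic in $m$ with values in $H^1(D)$, and $\|u\|_{H^1}\le Ce^{2\|m\|}$. Put
$r=(1+\|m\|)^{-1/\theta}$. On the unit ball, the rescaled coefficient
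$z\mapsto e^{m(x+rz)-\re m(x)}$ has real part at least $c$ and $C^\theta$ norm at
most $C$. We apply the interior Schauder estimate for elliptic systems in
divergence form \cite[Chapter 5]{GM} to $(\re u,\im u)$. It gives
$u\in C^{1,\theta}$ and
\begin{equation}\label{eq:crude}
|u(x)|\le Cr^{-d/2}\|u\|_{L^2(B(x,r))}\le e^{C(1+\|m\|)}.
\end{equation}
So $u(m)(x)$ is a locally bounded limit of local averages of $u(m)$, and is
therefore holomorphic in $m$.

We now use the maximum principle to improve \eqref{eq:crude}. Let $m$ be real and
$\|\zeta\|<1/(1+\|m\|)$. Write $\im\zeta=tv$ with $t\ge0$ and $\|v\|=1$. The
function $g(w)=u(m+\re\zeta+wv)(x)$ is holomorphic on the unit disc and is
bounded there by $e^{C(1+\|m\|)}$. On the real diameter it is bounded by $1$. In
the upper half disc, the harmonic measure of the semicircle at the point $\ii t$
is $\frac4\pi\arctan t$. The two-constants theorem \cite{Ransford} gives
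$|g(\ii t)|\le e^{Ct(1+\|m\|)}\le e^C$.
\end{proof}

The next lemma is proved by Bernstein's method.

\begin{lemma}\label{lem:bern}
Let $k\ge1$, $R\ge1$ and $\|m\|_{C^{k+1}}\le R$. Then
$\|\nabla^ju\|_\infty\le C_kR^{j/2}$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
By mollification we may assume that $m$, and hence $u$, is smooth. Put
$\cL=\Delta+\nabla m\cdot\nabla$, so that $\cL u=0$. Differentiating this
equation gives $|\cL\nabla^ju|\le CR\sum_{i=1}^j|\nabla^iu|$ for $j\le k$. Fix a
smooth cutoff $0\le\chi\le1$ that equals $1$ on $\overline D$ and is supported in
$D'=(-1,2)^d$. Then $|\cL\chi^{2j}|\le CR\chi^{2j-2}$. Applying Young's
inequality to the term that contains $\nabla\chi^{2j}$, we get
\[
\cL\big(\chi^{2j}|\nabla^ju|^2\big)\ge\chi^{2j}|\nabla^{j+1}u|^2
-CR\chi^{2j-2}\sum_{i=1}^j|\nabla^iu|^2 .
\]
For $0<\epsilon<1$, define
\[
W=u^2+\sum_{j=1}^k\Big(\frac\epsilon R\Big)^j\chi^{2j}|\nabla^ju|^2,\qquad
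v_j=\Big(\frac\epsilon R\Big)^{j-1}\chi^{2j-2}|\nabla^ju|^2 .
\]
Since $\cL u^2=2v_1$, we obtain
\[
\cL W\ge2v_1+\sum_{j=1}^k\Big(v_{j+1}-C\epsilon\sum_{i=1}^jv_i\Big).
\]
This is nonnegative for a small $\epsilon$ that does not depend on $R$. The
maximum principle on $D'$ gives $W\le\sup_{\partial D'}u^2\le4$. This proves the
bounds on $\overline D$, and by symmetry on $\bbR^d$.
\end{proof}

If $\Phi$ is increasing, replacing $u$ by $\Phi(u)$ and $e^m$ by $e^m/\Phi'(u)$
leaves the flux unchanged. The linearization of this symmetry gives directions
along which the derivative of $\cG$ depends only on the value of $\cG$.

\begin{lemma}\label{lem:sym}
For $m\in X$ and $l=1,\dots,K$, put $w_l=-l\pi\cos(l\pi u(m))$. Then $w_l\in X$,
and
\[
D\cG_k(m)w_l=\sin(l\pi\cG_k(m)).
\]
The matrix $\mathbb V(y)=(\sin l\pi y_k)_{k,l}$ is invertible if the $y_k$ are
distinct points of $(0,1)$.
\end{lemma}

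\begin{proof}
The function $w_l$ is $C^1$, so it lies in $X$. The derivative $\dot u=Du(m)h$ is
the unique $H^1$ function that vanishes on the two Dirichlet faces and satisfies
\[
\int_De^m(\nabla\dot u+h\nabla u)\cdot\nabla v\,dx=0
\]
for all $v\in H^1(D)$ vanishing on these faces. For $h=w_l$, the function
$\dot u=\sin(l\pi u)$ vanishes on both faces, and $\nabla\dot u+h\nabla u=0$.
Finally, $\sin l\pi t$ is $\sin\pi t$ times a polynomial of exact degree $l-1$ in
$\cos\pi t$. So $\det\mathbb V(y)$ is a nonzero multiple of a Vandermonde
determinant.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:darcy}}

\emph{Part (a).} By Lemma \ref{lem:sym}, $D\cG(m)$ is onto whenever
$\cG(m)\in\cO$. Hence $\cO$ is open.

The derivative $D\cG(0)$ is also onto. Indeed, $u(0)=x_1$, and every
$\dot u\in C_c^\infty(D)$ equals $Du(0)h$ for
$h=-\int_0^{x_1}\Delta\dot u\,dx_1'$. So for $k\ne l$, the real analytic function
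$g=\cG_k-\cG_l$ is not identically zero. At each of its zeros, some partial
derivative in the directions $\psi_j$ is therefore nonzero. The zero set is thus
covered by the countably many sets
$\{\partial^\gamma g=0,\ \partial_{\psi_j}\partial^\gamma g\ne0\}$. Each of these
meets every line in direction $\psi_j$ in a countable set, and so is a
$\mu_0$-null set.

\emph{Part (b).} We verify the quantitative part of Assumption \ref{ass:nd}.
Choose $\delta$ so small that $\mathbb V^{-1}$ exists and is bounded on
$\cY_{2\delta}$. Let $k$ be the largest integer with $k+1<\alpha-d/2$. Since the
$\psi_j$ are uniformly bounded, the extended samples of $\mu_0$ lie in the
periodic Sobolev spaces $H^{t,p}$ for all $t<\alpha-d/2$ and $p<\infty$. Hence
they lie in $C^{k+1}$. By Fernique's theorem, the set
\[
B_R=\{m:\ \|m\|\le R,\ \|m\|_{C^{k+1}}\le R\}
\]
satisfies $\mu_0(X\setminus B_R)\le Ce^{-cR^2}$.

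Let $m\in S_R$. The functions $w_l=-l\pi\cos(l\pi u)$, formed with the extended
$u$, are even and $2$-periodic in each variable. By Lemma \ref{lem:bern},
$\|w_l\|_{C^j}\le CR^{j/2}$ for $0\le j\le k$. Let $\Pi_\Omega$ be the Fourier
multiplier with symbol $\varphi(\cdot/\Omega)$, where $\varphi$ is smooth,
radial, equal to $1$ near $0$, and supported in the unit ball. Then
$\Pi_\Omega w_l\in X_{n_R}$ with $n_R\le C\Omega^d$. The usual Jackson and
Bernstein inequalities give
\[
\|w_l-\Pi_\Omega w_l\|\le C\Omega^{\theta-k}R^{k/2},\qquad
\|\Pi_\Omega w_l\|\le CR^{\theta/2},\qquad
\|\Pi_\Omega w_l\|_E\le C\Omega^{\alpha-k}R^{k/2}.
\]
By Lemma \ref{lem:hol} and \eqref{eq:cauchy}, $\|D\cG(m)\|\le CR$. So the matrix
with columns $D\cG(m)\Pi_\Omega w_l$ differs from $\mathbb V(\cG(m))$ by at most
$C\Omega^{\theta-k}R^{1+k/2}$. Take $\Omega=C_*R^{(1+k/2)/(k-\theta)}$ with a
large constant $C_*$. The matrix then has a uniformly bounded inverse. The
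required directions are therefore linear combinations of the $\Pi_\Omega w_l$
with bounded coefficients. The exponents are
\[
\kappa=d\,\frac{1+k/2}{k-\theta},\qquad \rho_X=\frac\theta2,\qquad
\rho_E=(\alpha-k)\frac{1+k/2}{k-\theta}+\frac k2 .
\]
As $\theta\to0$, they tend to $d/2+d/k$, $0$ and $\alpha/2+(\alpha-k)/k$. Since
$\alpha-k\le2+d/2$, the limits satisfy the following bounds.
\[
\begin{array}{c|c|c|c|c}
d&\alpha&k&\lim\kappa&\lim\rho_E\\ \hline
1&\ge4&\ge2&\le1&\le\alpha/2+5/4\\
2&\ge7&\ge4&\le3/2&\le\alpha/2+3/4\\
3&\ge14&\ge11&\le39/22&\le\alpha/2+7/22
\end{array}
\]
In each row $\lim\kappa<2$, and both $\lim\rho_E$ and $\lim\kappa+3$ are strictly
less than $2\alpha/d-2.01$. For small $\theta$ we thus have $\kappa<2$,
$\beta_0<\beta<2a-2$ and $s<2a-1$. Theorem \ref{thm:main} applies.

\emph{Part (c).} Run the algorithm on $Q=0$. Let $\Pi$ be the $L^2$-orthogonal
projection onto the orthogonal complement of the $N_p$ points that it uses. The
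functions $Q_\pm(m)=\pm c\int_D(\Pi m)^2\,dx$ vanish at these points, so the
algorithm returns the same value for both. They satisfy $\|Q_\pm\|_\cH\le1$ for a
constant $c$ that does not depend on the points. At $\sigma=1$, the density of
the posterior with respect to $\mu_0$ is at least $e^{-K/2}$. Therefore
\[
\bbE_1^y[Q_+]-\bbE_1^y[Q_-]\ge c\operatorname{tr}(\Pi\cC_0)
\ge c\sum_{j>N_p}\lambda_j\ge cN_p^{-(2\alpha/d-1)}.
\]
This completes the proof. \qed

\section{Conclusions}\label{sec:concl}

We have shown that posterior expectations in a class of nonlinear
infinite-dimensional inverse problems can be computed at a dimension-independent
rate, with a constant that does not depend on the noise level. The class includes
lognormal Darcy flow with point observations, for which we also proved that the
rate is optimal. The quadrature points need not follow the posterior. One
prior-based grid serves all noise levels and all nondegenerate data, once the
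likelihood is extrapolated from a larger variance.

The result is asymptotic. Its constants depend on the number of sensors, on the
compact set of data and on $s$, and we make no claim about performance at
moderate $N_p$. Cost is counted in exact forward solves, and optimality refers to
the class $\cH$ rather than to an individual QoI. The smoothness thresholds have
not been optimized. For Darcy flow we have not treated rougher priors, coinciding
readings, or general domains.

\appendix
\section{The Hessian-based parametrization for small noise}\label{app}

Consider the problem of Theorem \ref{thm:darcy}, and fix $y\in\cO$. Let
$m_\sigma$ be a MAP point, that is, a minimizer of
$\sigma^{-2}|y-\cG(m)|^2+\|m\|_E^2$. Let $\mu_1$ be the Gaussian measure with
mean $m_\sigma$ whose precision is the Gauss--Newton Hessian
\begin{equation}\label{eq:GN}
h\mapsto\sigma^{-2}|D\cG(m_\sigma)h|^2+\|h\|_E^2 .
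\end{equation}
With this Hessian, the method of \cite{CVG} approximates $Z^y_\sigma(Q)$ by
applying a rule $\cQ_\Lambda$ to $Q\,\phi_{\sigma^2}(y-\cG)\,d\mu_0/d\mu_1$, in
the Karhunen--Lo\`eve coordinates of $\mu_1$.

\begin{proposition}
There are a quadratic $Q\in\cH$ and a sequence $\sigma\to0$ along which
$Z^y_\sigma(Q)\ge c>0$, while for every fixed finite $\Lambda$ the Hessian-based
approximation of $Z^y_\sigma(Q)$ tends to $0$.
\end{proposition}

\begin{proof}
By the implicit function theorem and the density of $E$ in $X$, the level set
$\cG^{-1}(y)$ contains a point of $E$. Comparison with this point gives
$\|m_\sigma\|_E\le C$ and $|y-\cG(m_\sigma)|\le C\sigma$. The embedding
$E\subset X$ is compact. So along a sequence we have $m_\sigma\to m_*$ in $X$,
with $\cG(m_*)=y$. Put
\[
Q(m)=\sum_{k=1}^K\big(D\cG_k(m_*)(m-m_*)\big)^2 .
\]

At the quadrature point $m=m_\sigma+h$ with coordinates $\bsxi$, the form
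\eqref{eq:GN} equals $|\bsxi|^2$. Hence $h$ stays bounded and
$D\cG(m_\sigma)h\to0$, which gives $Q(m)\to0$. Let $\mathbb G_\sigma$ be the Gram
matrix of the functionals $D\cG_k(m_\sigma)$ on $E$. It has an invertible limit,
so
\[
\frac{d\mu_0}{d\mu_1}(m)=\det(I+\sigma^{-2}\mathbb G_\sigma)^{-1/2}
e^{(|\bsxi|^2-\|m\|_E^2)/2}\le C\sigma^Ke^{|\bsxi|^2/2}.
\]
Since $\phi_{\sigma^2}\le\sigma^{-K}$, the integrand tends to $0$ at every
quadrature point.

By Lemma \ref{lem:pos}, $Z^y_\sigma(Q)\ge c$ unless $Q$ vanishes on
$\cG^{-1}(y)$. Suppose that it does vanish there. Then the level set lies in its
tangent space $T=m_*+\ker D\cG(m_*)$. Near $m_*$ the level set is a graph over
$T$, so it contains a neighborhood of $m_*$ in $T$. By analyticity, $\cG=y$ on
all of $T$.

We obtain a contradiction by inserting a thin, nearly impermeable wall. Choose
$0<t_0<t_1<\min_kx_1^k$ and a smooth compactly supported $\chi\ge0$ that equals
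$1$ on $[0,1]$. Put $h_\epsilon=-\epsilon^{-1/4}\chi((x_1-t_0)/\epsilon)$. Then
$h_\epsilon\to0$ in $L^2(D)$, and $h_\epsilon$ vanishes near the sensors for
small $\epsilon$. Since $\nabla u(m_*)$ is bounded, the energy estimate and
interior regularity give $D\cG(m_*)h_\epsilon\to0$. So there are
$g_\epsilon\to0$ in $X$ with $m^\epsilon=m_*+h_\epsilon+g_\epsilon\in T$.

Compare $u(m^\epsilon)$ with the function that rises linearly from $0$ to $1$
across $t_0\le x_1\le t_0+\epsilon$. Dirichlet's principle gives
\[
\int_De^{m^\epsilon}|\nabla u(m^\epsilon)|^2\,dx
\le C\epsilon^{-1}\exp(-\epsilon^{-1/4})\to0 .
\]
Hence $u(m^\epsilon)\to1$ in $H^1(D\cap\{x_1>t_1\})$. By interior regularity,
$\cG(m^\epsilon)\to(1,\dots,1)$. This contradicts
$\cG(m^\epsilon)=y\in(0,1)^K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGT} K.~X. Au, M.~M. Graham, and A.~H. Thiery. Manifold lifting: scaling
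Markov chain Monte Carlo to the vanishing noise regime. \emph{J. R. Stat. Soc.
Ser. B}, 85, 2023.

\bibitem{BC} V.~Bally and L.~Caramellino. Convergence and regularity of
probability laws by using an interpolation method. \emph{Ann. Probab.}, 45, 2017.

\bibitem{Chen} P.~Chen. Sparse quadrature for high-dimensional integration with
Gaussian measure. \emph{ESAIM Math. Model. Numer. Anal.}, 52, 2018.

\bibitem{CVG} P.~Chen, U.~Villa, and O.~Ghattas. Hessian-based adaptive sparse
quadrature for infinite-dimensional Bayesian inverse problems.
arXiv:1706.06692, 2017.

\bibitem{CHOS} Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart. Gaussian
measures conditioned on nonlinear observations: consistency, MAP estimators, and
simulation. arXiv:2405.13149, 2024.

\bibitem{DNSZ} D.~D\~ung, V.~K. Nguyen, Ch.~Schwab, and J.~Zech.
\emph{Analyticity and Sparsity in Uncertainty Quantification for PDEs with
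Gaussian Random Field Inputs}. Lecture Notes in Math. 2334, Springer, 2023.

\bibitem{FLLL} E.~Fourni\'e, J.-M. Lasry, J.~Lebuchoux, and P.-L. Lions.
Applications of Malliavin calculus to Monte-Carlo methods in finance. II.
\emph{Finance Stoch.}, 5, 2001.

\bibitem{GM} M.~Giaquinta and L.~Martinazzi. \emph{An Introduction to the
Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}. Second
edition, Edizioni della Normale, 2012.

\bibitem{GKS} A.~D. Gilbert, F.~Y. Kuo, and A.~Srikumar. Density estimation for
elliptic PDE with random input by preintegration and quasi-Monte Carlo methods.
arXiv:2402.11807, 2024.

\bibitem{HK} T.~Helin and R.~Kretschmann. Non-asymptotic error estimates for the
Laplace approximation in Bayesian inverse problems. \emph{Numer. Math.}, 150,
2022.

\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 1983.

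\bibitem{KS} A.~Katsevich and V.~Spokoiny. A unified theory of the
high-dimensional Laplace approximation with application to Bayesian inverse
problems. arXiv:2509.07952, 2025.

\bibitem{NTV} A.~Nachman, A.~Tamasan, and J.~Veras. A weighted minimum gradient
problem with complete electrode model boundary conditions for conductivity
imaging. \emph{SIAM J. Appl. Math.}, 76, 2016.

\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}.
Second edition, Springer, 2006.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{SS13} C.~Schillings and Ch.~Schwab. Sparse, adaptive Smolyak quadratures
for Bayesian inverse problems. \emph{Inverse Problems}, 29, 2013.

\bibitem{SS16} C.~Schillings and Ch.~Schwab. Scaling limits in computational
Bayesian inversion. \emph{ESAIM Math. Model. Numer. Anal.}, 50, 2016.

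\bibitem{SSW} C.~Schillings, B.~Sprungk, and P.~Wacker. On the convergence of the
Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo
methods for Bayesian inverse problems. \emph{Numer. Math.}, 145, 2020.

\bibitem{Stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective.
\emph{Acta Numer.}, 19, 2010.

\bibitem{WS} M.~P. Wand and W.~R. Schucany. Gaussian-based kernels.
\emph{Canad. J. Statist.}, 18, 1990.

\bibitem{Xi} M.~Xi, Z.~Shen, M.~Riabiz, N.~Chopin, and C.~J. Oates. Extrapolation
of tempered posteriors. arXiv:2509.12173, 2025.

\bibitem{ZS} J.~Zech and Ch.~Schwab. Convergence rates of high dimensional
Smolyak quadrature. \emph{ESAIM Math. Model. Numer. Anal.}, 54, 2020.

\end{thebibliography}
\end{document}
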